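# Local Semicircle Law for Sign Matrices from Correlation Decay Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study symmetric $N\times N$ matrices of random signs under a single assumption: for $\ell\le k$, every correlation between $\ell$ distinct entries on or above the diagonal has modulus at most $(\theta/\sqrt N)^\ell$. For $\theta\le1$ we prove the local semicircle law, with optimal error terms, on all scales polynomially larger than $1/\min(k,N)$. For $\theta<1$ we obtain the Tracy–Widom law if $k\ge N^{2/3+\epsilon}$, and GOE bulk statistics if $k\ge N^{1+\epsilon}$. For every $\theta>1$ we construct examples, with $k$ a small power of $N$, in which the expected error in the local law is at least $N^{-1/2-\epsilon}$ on a polylogarithmic scale. For $\theta>\sqrt2$ the examples satisfy the assumption at all orders. Conversely, the assumption at all orders, with any fixed $\theta$, implies that the Kolmogorov distance to the semicircle distribution is $O(N^{-1/2}\log^{3/2}N)$ with high probability.

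## 1. Introduction

A local semicircle law describes the eigenvalues of a random matrix in windows that shrink as the dimension grows. For independent entries, the optimal scale was reached by Erdős, Schlein and Yau, and the optimal error terms by Erdős, Yau and Yin. We refer to [BK] for the history and the proofs.

For dependent entries, local laws and universality were established in [AEK, Che, EKS, AEKS]. These works allow general limiting densities. They require summability of the cumulants, together with mixing conditions on functions of groups of entries. The global semicircle law needs much less. Hochstättler, Kirsch and Warzel [HKW] showed that for entries $\pm1$ it suffices that each $\ell$-point correlation be $O(N^{-\ell/2})$. Global laws under $k$-wise independence are studied in [SXT].

Fleermann, Kirsch and Kriecherbauer [FKK] proved a local law for ensembles whose correlations decay at this slow rate. Their bulk error term is $(N\eta)^{-1/2}$ on the scale $\eta$, and their rate of convergence for interval probabilities is $N^{-1/4}$, or $N^{-1/2}$ in the bulk. Their proof uses more than the decay, however: the entries must be i.i.d. conditionally on a mixing variable. This suggests the following question. *What does the decay rate $N^{-\ell/2}$ imply about the local spectrum when no structure is assumed at all?*

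The answer depends on two parameters which play no role in the global law. These are the constant $\theta$ in the bound $(\theta/\sqrt N)^\ell$, and the largest order $k$ for which the bound is known. For sign matrices we find the following.

- If $\theta\le1$, the optimal local law holds down to scales slightly above $1/\min(k,N)$ (Theorem 3).
- If $\theta<1$, then $k\ge N^{2/3+\epsilon}$ gives edge universality and $k\ge N^{1+\epsilon}$ gives bulk universality (Theorem 4).
- For any $\theta$, the bound at all orders gives the rate $N^{-1/2+o(1)}$ on the whole real line (Theorem 5).
- Theorem 3 is false for every $\theta>1$, even for matrices without outliers. The exponent in Theorem 5 is optimal for $\theta>\sqrt2$ (Theorem 6).

To our knowledge these are the first optimal local laws and universality theorems that assume only bounds on correlations. Our class is not covered by the works above. The absolute covariances of one entry with all the others may sum to order $N$, and the entries need not be exchangeable, conditionally independent or mixing. Our class does not contain that of [FKK], which includes the critical Curie–Weiss ensemble.

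The value $\theta=1$ has a simple origin. The spectrum only sees correlations along graphs with even degrees, and the sum of their squares is bounded by a Curie–Weiss partition function at inverse temperature $\theta^2$. This computation is familiar from the Sherrington–Kirkpatrick model [ALR] and from low-degree likelihood ratios [KWB]. We combine it with polynomial approximation, a standard way to exploit limited independence, and with noise sensitivity in the sense of [BKS]. For Theorem 5 we use a discrete form of the method of characteristics [HL, vSW]. The examples in Theorem 6 are squares of polynomials that count disjoint long cycles. Their analysis uses non-backtracking walks [Sod] and a correction of Fourier coefficients in the spirit of [AGM, OZ].

Section 2 contains the statements and Sections 3–6 the proofs. In the Appendix we turn to real entries and show that there the scale $1/k$ cannot be improved.

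## 2. Setup and Main Results

### 2.1. Ensembles with decaying correlations

A *sign ensemble* is a sequence $H=N^{-1/2}X$, where $X$ is a random symmetric $N\times N$ matrix with entries $\pm1$. We identify the index pairs $i\le j$ with the edges and loops of the complete graph on $\{1,\dots,N\}$. For a set $S$ of such pairs we write $X_S=\prod_{e\in S}X_e$.

**Definition 1.** Fix $\theta\ge0$ and let $k=k(N)\le\infty$. A sign ensemble satisfies $\mathrm C(\theta,k)$ if, for all large $N$,
$$|\mathbb E X_S|\le(\theta/\sqrt N)^{|S|}\qquad\text{whenever }1\le|S|\le k.\tag{1}$$

**Example 2.**

(a) Every mixture of product measures whose means are at most $\theta/\sqrt N$ in modulus satisfies $\mathrm C(\theta,\infty)$. For i.i.d. signs with mean $\theta/\sqrt N$, equality holds in (1). If $\theta>1$, this matrix has an outlier near $\theta+1/\theta$ [KY].

(b) Uniform $k$-wise independent signs satisfy $\mathrm C(0,k)$. They can be generated from $O(k\log N)$ random bits.

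(c) Let the entries be distinct spins of a ferromagnetic Ising model without external field, on any finite graph, with pair correlations at most $\gamma$. Newman's Gaussian inequality [New] gives $0\le\mathbb EX_S\le(|S|\gamma)^{|S|/2}$. Hence $\mathrm C(1/2,1/(4N\gamma))$ holds. For the Curie–Weiss ensemble of [FKK] with $\beta<1$ we have $\gamma=O(N^{-2})$, so one may take $k=cN$.

### 2.2. Resolvents and stochastic domination

Let $\lambda_1\ge\dots\ge\lambda_N$ be the eigenvalues of $H$ and $\sigma_N$ their empirical distribution. Let $\sigma$ be the semicircle distribution, with density $f_\sigma(x)=(2\pi)^{-1}\sqrt{(4-x^2)_+}$, and put
$$\Delta_N=\sup_x\big|\sigma_N((-\infty,x])-\sigma((-\infty,x])\big|.$$
For $z=E+i\eta\in\mathbb C_+$ we set $G(z)=(H-z)^{-1}$, $s(z)=N^{-1}\operatorname{tr}G(z)$ and $m(z)=\int(x-z)^{-1}d\sigma(x)$. Then $z=-m-1/m$ and $|m|<1$. Integration by parts gives $|s-m|\le\pi\Delta_N/\eta$.

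We write $Y\prec\Psi$ if $\mathbb P(|Y|>N^\epsilon\Psi)=O(N^{-D})$ for all $\epsilon,D>0$, uniformly in any parameters. The symbols $\mathbb P_0$, $\mathbb E_0$ and $\|\cdot\|_p$ refer to independent uniform signs. Throughout, $N$ is sufficiently large.

### 2.3. Main Results

**Theorem 3.** *Let $H$ satisfy $\mathrm C(\theta,k)$ with $\theta\le1$, and fix $\tau\in(0,1)$. Uniformly for $|E|\le1/\tau$ and $N^\tau/\min(k,N)\le\eta\le1$,*
$$|s-m|\prec\frac1{N\eta},\qquad\max_{i,j}|G_{ij}-m\delta_{ij}|\prec\sqrt{\frac{\operatorname{Im}m}{N\eta}}+\frac1{N\eta}.\tag{2}$$
*If $k\ge cN$ for some $c>0$, then also*
$$\Delta_N\prec N^{-1},\qquad(\|H\|-2)_+\prec N^{-2/3},\qquad\sup_u\|u\|_\infty\prec N^{-1/2},\tag{3}$$
*where $u$ ranges over the unit eigenvectors of $H$.*

Under $\mathbb P_0$, the bounds (2) and (3) are known with $k=\infty$, see [BK, Theorems 2.6 and 2.8–2.10]. We use them as an input.

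**Theorem 4.** *Let $H$ satisfy $\mathrm C(\theta,k)$ with $\theta<1$, and fix $\epsilon>0$.*

*(i) If $k\ge N^{1+\epsilon}$, then for every $E\in(-2,2)$ the correlation measures of the points $Nf_\sigma(E)(\lambda_i-E)$ converge vaguely to the same limits as for the GOE.*

*(ii) If $k\ge N^{2/3+\epsilon}$, then for every fixed $n$ the vector $(N^{2/3}(\lambda_i-2))_{i\le n}$ has the same limit in distribution as for the GOE.*

**Theorem 5.** *There is an absolute constant $C$ such that, if $H$ satisfies $\mathrm C(\theta,\infty)$ with $\theta\ge1$, then for large $N$*
$$\mathbb P\big(\Delta_N>C\theta N^{-1/2}\log^{3/2}N\big)\le e^{-N}.$$

**Theorem 6.** *Fix $\theta>1$ and $\epsilon\in(0,1/2)$. There are $c>0$, a sign ensemble satisfying $\mathrm C(\theta,N^c)$, and points $z_N$ with $|\operatorname{Re}z_N|\le3$ and $\operatorname{Im}z_N\sim(\log N)^{-8}$, such that for large $N$*
$$\mathbb E|s(z_N)-m(z_N)|\ge N^{-1/2-\epsilon},\qquad\mathbb E\Delta_N\ge N^{-1/2-\epsilon},$$
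*while $\|H\|\le2+o(1)$ with probability tending to one. If $\theta>\sqrt2$, the ensemble can be chosen to satisfy $\mathrm C(\theta,\infty)$.*

The first bound in (2) would give $\mathbb E|s(z_N)-m(z_N)|\le N^{-1+o(1)}$. So the constant $1$ in Theorem 3 cannot be increased. Since $\Delta_N\ge1/(2N)$ always holds, we also obtain the following.

**Corollary 7.** *The supremum of $\mathbb E\Delta_N$ over all laws satisfying (1) at all orders is $N^{-1+o(1)}$ for $\theta\le1$, and $N^{-1/2+o(1)}$ for $\theta>\sqrt2$.*

**Remark 8.** We do not determine this supremum for $1<\theta\le\sqrt2$. Nor do we know whether $\mathrm C(\theta,\infty)$ with $\theta>1$ implies a local law below the scale $N^{-1/2}$.

## 3. Proof of Theorem 3

Every function of $X$ has a unique expansion $F=\sum_S\hat F(S)X_S$, and the $X_S$ are orthonormal under $\mathbb P_0$. The degree of $F$ is the largest $|S|$ with $\hat F(S)\ne0$. The noise operator is $Q_\rho F=\sum_S\rho^{|S|}\hat F(S)X_S$. We call $F$ *invariant* if $F(DXD)=F(X)$ for all diagonal sign matrices $D$.

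**Lemma 9.** *Assume $\mathrm C(\theta,k)$, and let $\rho\in(0,1]$ with $\theta\le\rho$. If $F$ is invariant and has degree at most $k$, then*
$$|\mathbb EF-\mathbb E_0F|\le\Gamma\,\|Q_\rho F-\mathbb E_0F\|_2$$
*with $\Gamma=2N^{1/4}$. If $\theta<\rho$, one may instead take $\Gamma=2(1-\theta^2/\rho^2)^{-1/4}$.*

*Proof.* Conjugation by $D=\operatorname{diag}(d_i)$ multiplies $X_S$ by $\prod_id_i^{\deg_S(i)}$, where loops count twice. Hence $\hat F(S)=0$ unless all degrees of $S$ are even. Put $\beta=\theta^2/\rho^2$. By (1) and Cauchy–Schwarz, the inequality holds with $\Gamma^2$ replaced by
$$Z=\sum_{S\text{ with even degrees}}\Big(\frac\beta N\Big)^{|S|}=\mathbb E_d\prod_{i\le j}\Big(1+\frac\beta Nd_id_j\Big)\le e^{1/2}\,\mathbb E_de^{\beta Y}.$$
Here the $d_i$ are independent uniform signs and $Y=(\sum_id_i)^2/(2N)$. For $\beta<1$ and a standard Gaussian $g$,
$$\mathbb E_de^{\beta Y}=\mathbb E\cosh^N\big(g\sqrt{\beta/N}\big)\le\mathbb Ee^{\beta g^2/2}=(1-\beta)^{-1/2}.$$
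Since $Y\le N/2$, we also have $\mathbb E_de^{Y}\le e^{1/2}\mathbb E_de^{(1-1/N)Y}\le\sqrt{eN}$. ∎

We call an $N$-dependent function $\phi:\mathbb R\to\mathbb C$ *$\eta$-regular* if $\sup|\phi^{(j)}|\le C_j\eta^{-j}$ for all $j\ge0$. An *observable of scale $\eta$* is a polynomial in the entries of boundedly many matrices $\phi_a(H)$, where each $\phi_a$ is $\eta$-regular. We require this polynomial to have bounded degree and coefficients of size $N^{O(1)}$, and to be unchanged when all its matrix arguments are conjugated by the same diagonal sign matrix.

**Lemma 10.** *In the setting of Lemma 9, let $\eta\in[1/N,1]$ and $k\eta\ge N^\tau$ for a fixed $\tau>0$. Every observable $\Phi$ of scale $\eta$ satisfies, for all $D$,*
$$|\mathbb E\Phi-\mathbb E_0\Phi|\le\Gamma\,\|Q_\rho\Phi-\mathbb E_0\Phi\|_2+O(N^{-D}).$$

*Proof.* Put $K=N^{\tau/2}$ and $d=\lfloor N^{3\tau/4}/\eta\rfloor$. Then $d\le kN^{-\tau/4}$ and $d/K^2=o(N)$. Let $\phi$ be $\eta$-regular, and let $P$ be its best uniform approximation of degree $d$ on $[-K,K]$. By Jackson's theorem, the error there is $O((K/(d\eta))^j)$ for every $j$, hence $O(N^{-D})$. Chebyshev's growth bound gives
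$$|P(x)|\le C(2|x|/K)^d\le Ce^{dx^2/K^2}\qquad(|x|\ge K).$$
The usual net argument shows that $\mathbb P_0(\|H\|>x)\le e^{-cNx^2}$ for $x\ge C$. Therefore, for all fixed $p$ and $D$,
$$\mathbb E_0\|P(H)-\phi(H)\|^p=O(N^{-D}).\tag{4}$$

Apply Lemma 9, with $\rho=1$, to $\operatorname{tr}H^{2p}$ and $\operatorname{tr}(P\bar P)^p(H)$. Both have degree at most $k$ and $L^2(\mathbb P_0)$-norm $O(N)$. Thus, for every fixed $p$,
$$\mathbb E\|H\|^{2p}+\mathbb E\|P(H)\|^{2p}=O(N^{5/4}).$$
In particular $\mathbb P(\|H\|>K)=O(N^{-D})$. By Cauchy–Schwarz, (4) then holds for $\mathbb E$ as well.

Replace each $\phi_a$ in $\Phi$ by its approximation. The result is an invariant function $F$ of degree at most $k$. By Hölder's inequality, $\mathbb E|F-\Phi|+\|F-\Phi\|_2=O(N^{-D})$. Since $Q_\rho$ is a contraction, Lemma 9 proves the claim. ∎

*Proof of Theorem 3.* Let $\Phi$ be as in Lemma 10, and suppose that $\Phi\prec\Psi$ under $\mathbb P_0$ for a deterministic $\Psi\ge N^{-C}$. Since $|\Phi|\le N^{O(1)}$, we have $\||\Phi|^{2p}\|_2=O(N\Psi^{2p})$ for every fixed $p$. Lemma 10, with $\rho=1$, gives $\mathbb E|\Phi|^{2p}=O(N^{5/4}\Psi^{2p})$. By Markov's inequality, $\Phi\prec\Psi$ under $\mathbb P$.

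The function $x\mapsto\eta/(x-z)$ is $\eta$-regular. So this principle applies to $s-m$ and to $|G_{ij}-m\delta_{ij}|^2$, and (2) follows.

Now let $k\ge cN$ and $\eta=N^{-1+2\tau}$ with $\tau$ small. Apply the principle to $\int\phi\,d(\sigma_N-\sigma)$, where $\phi$ is a smooth monotone step of width $\eta$. Letting the position of the step run through a grid of mesh $\eta$ in $[-3,3]$, we obtain $\Delta_N\prec\eta$.

Next take a regular $\phi\ge0$ which vanishes for $|x|\le2+N^{-2/3+\tau}$ and equals one for $|x|\ge2+2N^{-2/3+\tau}$. The bound $\operatorname{tr}\phi(H)\prec N^{-1}$ transfers, and it excludes eigenvalues in the latter region.

Finally, $|u_i|^2\le2\eta\operatorname{Im}G_{ii}(E+i\eta)$ whenever the eigenvalue of $u$ lies within $\eta$ of the grid point $E$. As $\tau$ is arbitrary, (3) follows. ∎

## 4. Proof of Theorem 4

Fix $\rho\in(\theta,1)$, so that $\Gamma$ is bounded, and put $t=1-\rho^2$. By Lemma 10 it suffices to show that, under $\mathbb P_0$, the operator $Q_\rho$ makes local statistics asymptotically constant.

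The operator $Q_\rho$ averages over independent flips of the entries, each with probability $(1-\rho)/2$. Given $X$, the flipped matrix is $A+W$ with $A=\rho H$. The entries of $W$ on and above the diagonal are independent and centered, have variance $t/N$, and are bounded by $2/\sqrt N$.

Write $\langle R\rangle=N^{-1}\operatorname{tr}R$. Then $\mathbb E\,WRW=t\langle R\rangle+\mathcal R[R]$, where $\mathcal R[R]=\frac tN(R^{\mathsf T}-\operatorname{diag}R)$. For $z\in\mathbb C_+$, the equation
$$M=(A-z-t\langle M\rangle-\mathcal R[M])^{-1}\tag{5}$$
has a unique solution with $\operatorname{Im}M>0$, and $\|M\|\le1/\eta$. The function $\langle M\rangle$ is the Stieltjes transform of a continuous density $\varrho$, supported in $[-6,6]$ if $\|A\|\le3$ [AEK]. We use the following special case of known results.

**Theorem 11** ([EKS, Corollary 2.6], [AEKS, Theorem 2.11]). *Let $A$ be deterministic with $\|A\|\le3$, and let $W$ be as above.*

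*(i) If $\varrho(E)\ge c>0$, the correlation measures of the eigenvalues of $A+W$, centered at $E$ and scaled by $N\varrho(E)$, converge vaguely to the GOE limits.*

*(ii) Let $e_N=\max\operatorname{supp}\varrho$. Suppose that $\varrho(x)/\sqrt{e_N-x}\to\gamma_N^{3/2}/\pi$ as $x\uparrow e_N$, with $c\le\gamma_N\le C$. Suppose also that $\|M(z)\|\le C$ for $|\operatorname{Re}z-e_N|\le c$. Then any fixed number of top eigenvalues of $A+W$, centered at $e_N$ and scaled by $\gamma_NN^{2/3}$, have the joint GOE limit.*

Let $\Omega_N=\{\Delta_N\le N^{-5/6},\ \|H\|\le2+N^{-1/2}\}$. By (3), $\mathbb P_0(\Omega_N^c)=O(N^{-D})$.

**Lemma 12.** *For any sequence $X\in\Omega_N$, the hypotheses of Theorem 11(ii) hold for $A=\rho H$, with $e_N=2+O(N^{-5/6})$ and $\gamma_N\to1$. Moreover $\varrho(E)\to f_\sigma(E)$ for every $E\in(-2,2)$.*

*Proof.* Let $(1+\rho)/2<|w|<10$ and $\xi=w+\rho^2/w$. Then $\xi$ stays at a positive distance from the spectrum of $A$. By the contraction principle, the equation $\tilde M=(A-\xi-\mathcal R[\tilde M])^{-1}$ has a solution
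$$\tilde M(w)=(A-\xi)^{-1}+O(1/N),$$
which is analytic in $w$ and real for real $w$. It satisfies
$$\operatorname{Im}\tilde M=\tilde M^*\big(\operatorname{Im}\xi+\mathcal R[\operatorname{Im}\tilde M]\big)\tilde M.$$
This identity shows first that $\|\operatorname{Im}\tilde M\|\le C|\operatorname{Im}\xi|$, and then that $\operatorname{Im}\tilde M>0$ for $w\in\mathbb C_+$.

Put $\zeta(w)=\xi-t\langle\tilde M(w)\rangle$. By uniqueness in (5), $M(\zeta(w))=\tilde M(w)$ whenever both $w$ and $\zeta(w)$ lie in $\mathbb C_+$. Since $\rho^{-1}m(\xi/\rho)=-1/w$, on $\Omega_N$ we have
$$\langle\tilde M(w)\rangle=-\frac1w+O(N^{-5/6}),\qquad\zeta(w)=w+\frac1w+O(N^{-5/6}).$$
These estimates can be differentiated on compact subsets. Inverting $\zeta$ near the simple root of $w+1/w=E$ in $\mathbb C_+$ gives $\varrho(E)\to f_\sigma(E)$.

The function $\zeta$ has a real critical point $w_*=1+O(N^{-5/6})$, with $\zeta''(w_*)\to2$ and critical value $e_*=2+O(N^{-5/6})$. On a fixed neighborhood of $w_*$ we can write $\zeta-e_*=h^2$, where $h$ is conformal and real on the real axis, and $h'(w_*)\to1$. Thus $M(z)=\tilde M(h^{-1}(\sqrt{z-e_*}))$ for $z\in\mathbb C_+$ near $2$. This gives the bound on $M$ and the square-root behavior at $e_*$, with $\gamma_N\to1$. Finally, $\zeta'>0$ on $(w_*,9]$. Hence $\varrho$ vanishes on $(e_*,9]$, and $e_N=e_*$. ∎

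*Proof of Theorem 4.* (i) Let $\Phi=\prod_{a\le p}\operatorname{tr}\psi_a(N(H-E))$ with $\psi_a\in C_c^\infty$. This is an observable of scale $1/N$. By Theorem 11 and Lemma 12, $Q_\rho\Phi$ converges to the GOE limit uniformly on $\Omega_N$. Since $|\Phi|\le CN^p$, it also converges in $L^2(\mathbb P_0)$. By Lemma 10, $\mathbb E\Phi$ has the same limit. These expectations determine the limits of the correlation measures.

(ii) Let $\mathcal N(x)$ be the number of eigenvalues in $[2+xN^{-2/3},\infty)$. Soshnikov [Sos] proved that under $\mathbb P_0$ the joint moments of these counts converge to their finite GOE limits, and that the limiting moments determine the distribution.

Let $\Phi=\prod_{a\le p}\operatorname{tr}\psi_a(N^{2/3}(H-2))$, where each $\psi_a$ is a smooth monotone step from $0$ to $1$ over a bounded interval. This is an observable of scale $N^{-2/3}$. Define $\Phi_n$ by keeping only the top $n$ eigenvalues in each trace. For a suitable $x$,
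$$\|\Phi-\Phi_n\|_2\le n^{-1}\|\mathcal N(x)^{p+1}\|_2\le C/n.$$
The function $\Phi_n$ is a bounded Lipschitz function of the top $n$ rescaled eigenvalues. So Theorem 11 and Lemma 12 give $\|Q_\rho\Phi_n-\mathbb E_0\Phi_n\|_2\to0$. Letting $n\to\infty$, we get the same for $\Phi$, and Lemma 10 yields $\mathbb E\Phi-\mathbb E_0\Phi\to0$.

Approximate indicators of half-lines from above and below by such steps. It follows that the joint moments of the counts have the GOE limits under $\mathbb P$ too. Hence the counts converge jointly in distribution, which is the assertion. ∎

## 5. Proof of Theorem 5

Under $\mathrm C(\theta,\infty)$, the density $f=d\mathbb P/d\mathbb P_0=\sum_S(\mathbb EX_S)X_S$ satisfies $\|f\|_2^2\le(1+\theta^2/N)^{N(N+1)/2}\le e^{\theta^2N}$. Thus
$$\mathbb P(\mathcal B)\le e^{\theta^2N/2}\,\mathbb P_0(\mathcal B)^{1/2}\tag{6}$$
for every event $\mathcal B$. We therefore need a local law for independent signs with exponentially small failure probability. We prove it by adding one row at a time while moving the spectral parameter.

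**Lemma 13.** *Fix $K\ge1$, and put $L=\log N$ and $\Theta=\sqrt{KNL}$. There is an absolute constant $C_*\ge1$ such that, whenever $N\eta\operatorname{Im}m(z)\ge C_*\Theta L$,*
$$\mathbb P_0\big(|s(z)-m(z)|>C_*\Theta/(N\eta)\big)\le e^{-KN}.$$

*Proof.* The constants $C$ below do not depend on $C_*$ or $K$. Put $m=m(z)$, $b=\operatorname{Im}m$ and $w=-1/m$. For $0\le n\le N$ define
$$z_n=w-\frac nNm,\qquad\eta_n=\operatorname{Im}z_n,\qquad j_n=N|w|^2-n.$$
Then $z_N=z$ and $N\eta_n=bj_n\ge\Theta$. Moreover $b^2j_n\ge C_*\Theta L$ and $\sum_{n<N}1/j_n\le2L$.

Let $H_n$ be the upper left $n\times n$ corner of $H$, and set
$$u_n(\zeta)=\frac1N\operatorname{tr}(H_n-\zeta)^{-1},\qquad d_n=u_n(z_n)-\frac nNm,\qquad D_n=N\eta_n|d_n|.$$
We have $d_0=0$ and $d_N=s(z)-m(z)$.

*Step 1: One row.* Let $(\mathbf x,h)$ be the last column of $H_{n+1}$, and put $q(\zeta)=\mathbf x^{\mathsf T}(H_n-\zeta)^{-1}\mathbf x-h$. The Schur complement formula gives
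$$v(\zeta):=u_{n+1}(\zeta)-u_n(\zeta)=-\frac{1+q'(\zeta)}{N(\zeta+q(\zeta))},\qquad|v(\zeta)|\le\frac1{N\operatorname{Im}\zeta}.$$
The bound holds because $|1+q'|\le\operatorname{Im}(\zeta+q)/\operatorname{Im}\zeta$. Put
$$Y=(q-u_n)(z_n),\qquad Y'=(q-u_n)'(z_n),\qquad R_n=|Y|+\eta_n|Y'|.$$

Suppose that $|d_n|\le b/L$. Then $\operatorname{Im}u_n(z_n)\le(1+1/L)b$, so $u'=u_n'(z_n)$ satisfies $|u'|\le(1+1/L)N/j_n$. Note that $z_{n+1}-z_n=-m/N$ and $z_n+u_n(z_n)=w+d_n$. Taylor's formula for $u_n$ and Cauchy's estimate for $v$ yield
$$d_{n+1}-d_n=\frac{1+u'}{Nw}+v(z_n)+O\big((N\eta_n)^{-2}\big),\qquad v(z_n)=-\frac{1+u'+Y'}{N(w+d_n+Y)}.\tag{7}$$
If $R_n\le1/4$, then
$$\Big|\frac1w-\frac1{w+d_n+Y}\Big|\le\frac{(1+C/L)|d_n|+C|Y|}{|w|^2}.$$
Using $N|w|^2\ge\max(N,j_n)$, we obtain
$$|d_{n+1}|\le\Big(1+\frac{1+C/L}{j_n}+\frac CN\Big)|d_n|+\frac{C|Y|}{j_n}+\frac{C|Y'|}N+\frac C{(N\eta_n)^2}.$$
Multiplication by $N\eta_{n+1}=b(j_n-1)$ cancels the leading term $1/j_n$ and gives
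$$D_{n+1}\le\Big(1+\frac C{Lj_n}+\frac CN\Big)D_n+CR_n+\frac C\Theta.\tag{8}$$
If $R_n>1/4$, we use instead that each term in the first formula of (7) is $O(1/(N\eta_n))$, since $\eta_n\le|w|$. So (8) holds in that case too.

The product of the prefactors in (8) is bounded. Consequently, if $|d_i|\le b/L$ for all $i<n$, then
$$D_n\le C\sum_{i<n}R_i+C\Theta.\tag{9}$$

*Step 2: Summing the errors.* On $\{|d_n|\le b/L\}$, the matrices $N^{-1}(H_n-z_n)^{-1}$ and $N^{-1}\eta_n(H_n-z_n)^{-2}$ have squared Hilbert–Schmidt norm at most $2/j_n$ and operator norm at most $1/\Theta$. By the Hanson–Wright inequality [RV], conditionally on $H_n$, the bound
$$R_n\le N^{-1/2}+C\sqrt{y/j_n}+Cy/\Theta$$
fails with probability at most $8e^{-2y}$. Let $y_n$ be the least $y\ge0$ for which it holds, and put $y_n=0$ if $|d_n|>b/L$. Then $\mathbb E_0[e^{y_n}\mid H_n]\le9$. Hence $\sum_ny_n\le4KN$ except with probability $9^Ne^{-4KN}\le e^{-KN}$.

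On this event, suppose that $|d_i|\le b/L$ for all $i<n$. By Cauchy–Schwarz, $\sum_{i<n}R_i\le C\Theta$. So (9) gives $D_n\le C_*\Theta$ if $C_*$ is large enough. Then $|d_n|\le C_*\Theta/(bj_n)\le b/L$. By induction, $D_N\le C_*\Theta$. ∎

*Proof of Theorem 5.* Take $K=4\theta^2$. For $|E|\le2$, the function $\eta\operatorname{Im}m(E+i\eta)$ increases from $0$ to $1$. Let $\eta_0=\eta_0(E)\in[N^{-1/2},1]$ be the point where it equals $C_*\Theta L/N$. We combine Lemma 13, a net of polynomial size and (6). With probability at least $1-e^{-N}$,
$$|s-m|\le2C_*\Theta/(N\eta)\qquad\text{for all }|E|\le2,\ \eta_0\le\eta\le N.$$
For $\eta\ge N$ we have $|s-m|\le2/\eta^2$, since both measures have second moment one.

For real $a$ one has the elementary inequality
$$\Big|\mathbf 1_{a>0}-\frac12-\frac1\pi\arctan a-\frac a{\pi(1+a^2)}\Big|\le\frac1{1+a^2}.$$
Put $a=(x-E)/\eta_0$ and integrate against a probability measure $\nu$ with Stieltjes transform $S_\nu$. This gives
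$$\Big|\nu((E,\infty))-\frac12-\frac1\pi\int_{\eta_0}^\infty\operatorname{Re}S_\nu(E+i\eta)\,d\eta-\frac{\eta_0}\pi\operatorname{Re}S_\nu(E+i\eta_0)\Big|\le\eta_0\operatorname{Im}S_\nu(E+i\eta_0).$$
Apply this to $\sigma_N$ and to $\sigma$, and subtract. The two distribution functions then differ by at most $C\Theta L/N$ on $[-2,2]$. By monotonicity the same holds on $\mathbb R$. ∎

## 6. Proof of Theorem 6

For $\theta>1$, condition (1) allows a cycle of length $\log^2N$ to have a correlation that exceeds the threshold for $\theta=1$ by any power of $N$. The difficulty is to realize such correlations by a nonnegative density while controlling all the others. Put
$$r=\lceil\log^2N\rceil,\qquad\omega=N^{(1-\epsilon)/2},\qquad p=\lceil\omega^2\rceil.$$
Let $\mathcal T$ be the family of edge sets $T$ which consist of $c(T)\le p$ vertex-disjoint cycles of length $r$. The empty set is included. Define
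$$a(T)=\omega^{c(T)}N^{-|T|/2},\qquad g=\sum_{T\in\mathcal T}a(T)X_T,\qquad f=\frac{g^2}{\|g\|_2^2}.$$
Write $\mathbb P_f$ for the law with density $f$. Its correlations are
$$\hat f(S)=\|g\|_2^{-2}\sum_{T\triangle T'=S}a(T)a(T')\ge0.\tag{10}$$
They vanish unless $S$ is loop-free, has at most $2pr$ edges, and has all its degrees in $\{2,4\}$. If such an $S$ has $\ell$ edges and $x$ vertices of degree four, then it has $\ell-x$ vertices, and $x\le\ell/2$.

**Lemma 14.** *Uniformly in $S$,*
$$\hat f(S)\le2^x\Big(\frac{1+o(1)}{\sqrt N}\Big)^\ell.$$
*If $S$ is an $r$-cycle, then $\hat f(S)\ge\omega N^{-r/2}$.*

*Proof.* Remove from a pair $(T,T')$ in (10) the union $U$ of its common cycles. This extracts a factor $a(U)^2$, and $\sum_Ua(U)^2=\|g\|_2^2$. So $\hat f(S)$ is at most the sum of
$$a(T)a(T')=\omega^{c(T)+c(T')}N^{-\ell/2-|T\cap T'|}$$
over the pairs with $T\triangle T'=S$ and no common cycle. For such a pair, $T\cap T'$ consists of $n\ge0$ vertex-disjoint paths, which we call shared. We fix $n$ and count in two steps.

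*Step 1: The set $R=T\setminus T'\subseteq S$.* Its vertices of odd degree are the $2n$ ends of the shared paths. There are at most $\binom\ell{2n}$ choices for these. Two subsets of $S$ with the same odd vertices differ by an element of the cycle space of $S$. That space has dimension $x+\kappa$, where $\kappa$ is the number of components of $S$.

Each component contains an even number of ends. A component without ends contains a whole cycle of $T$ or $T'$, and so has at least $r$ edges. Hence $\kappa\le n+\ell/r$. There are thus at most $\binom\ell{2n}2^{x+n+\ell/r}$ choices for $R$.

*Step 2: Completing $R$ to $T$.* This also determines $T'=T\triangle S$. Let $b$ and $b'$ be the numbers of cycles of $T$ and of $T'$ that contain a shared path. By symmetry we may assume $b'\le b$, at the cost of a factor at most $2^n$. All other cycles are edge-disjoint subsets of $S$. Hence $c(T)+c(T')\le\ell/r+2b$.

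The set $R$ consists of whole cycles and of $n$ paths. Start from the first of these paths, in a fixed order and orientation, and attach the shared paths one at a time. A shared path either leads to one of at most $2n$ ends of unused paths of $R$, or closes the current cycle. After a closing step we restart from the first unused path. Exactly $b$ of the $n$ steps are closing steps.

The length of a closing path is determined, because every cycle has length $r$. Any other shared path has at most $r$ possible lengths. A shared path of length $j$ has at most $N^{j-1}$ choices of inner vertices and carries the weight $N^{-j}$. Since $2n\le pr$, the total weight of the completions is at most
$$\omega^{\ell/r}N^{-\ell/2}\sum_b\binom nb\Big(\frac{2nr}N\Big)^{n-b}\Big(\frac{\omega^2}N\Big)^b\le\omega^{\ell/r}N^{-\ell/2}\delta^n,\qquad\delta=\frac{pr^2+\omega^2}N.$$

Combining the two steps, we find
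$$\hat f(S)\le2^x(2\omega)^{\ell/r}N^{-\ell/2}\sum_n\binom\ell{2n}(4\delta)^n\le2^x\Big(\frac{(2\omega)^{1/r}(1+2\sqrt\delta)}{\sqrt N}\Big)^\ell.$$
As $\delta\to0$ and $(2\omega)^{1/r}\to1$, this is the upper bound.

For the lower bound, draw $T$ with probability $a(T)^2/\|g\|_2^2$. Each of the at most $N^r/(2r)$ cycles belongs to $T$ with probability at most $\omega^2N^{-r}$. By Markov's inequality, $c(T)=p$ has probability at most $1/(2r)$. By symmetry, $T$ shares a vertex with a given $r$-cycle $S$ with probability at most $pr^2/N$. If neither event occurs, both $(T,T\cup S)$ and $(T\cup S,T)$ contribute to (10). Thus $\hat f(S)\ge(2-o(1))a(S)$. ∎

**Lemma 15.** *Put $\eta=r^{-4}$. There is $z=E+i\eta$ with $|E|\le3$ and $|\mathbb E_fs(z)-m(z)|\ge c\omega/(Nr)$. Moreover $\mathbb P_f(\|H\|>2+2r^{-2})\to0$.*

*Proof.* Let $B=(X-\operatorname{diag}X)/\sqrt{N-2}$. Under $\mathbb P_0$, the median of $\|B\|$ is at most $2+N^{-1/3}$ by (3). The norm is convex and $O(N^{-1/2})$-Lipschitz in the signs. So Talagrand's inequality [Tal] gives $\mathbb P_0(\|B\|>2+r^{-2})\le e^{-cN/r^4}$.

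Bonami's inequality [O'D] states that $\|F\|_q\le(q-1)^{d/2}\|F\|_2$ for $F$ of degree $d$ and $q\ge2$. It gives $\|f\|_2\le3^{pr}$. By Cauchy–Schwarz,
$$\mathbb P_f(\|B\|>2+r^{-2})\le e^{-\sqrt N},\tag{11}$$
which implies the last claim.

Let $U_j$ be the Chebyshev polynomials of the second kind, and put
$$P(y)=U_r(y/2)-(N-2)^{-1}U_{r-2}(y/2).$$
Then $\int P\,d\sigma=0$. The three-term recursion shows that $(N-2)^{r/2}P(B)_{uv}$ is the sum of the products of the signs along all non-backtracking walks of length $r$ from $u$ to $v$, see [Sod]. By (10), every such product has nonnegative expectation. Keeping only the $(1-o(1))N^r$ walks around $r$-cycles, Lemma 14 gives
$$\mathbb E_f\operatorname{tr}P(B)\ge\omega/2.\tag{12}$$

Let $\chi$ be the convolution of the indicator of $[-2-2r^{-2},2+2r^{-2}]$ with the centered Gaussian density of variance $\eta^2$. It is entire, and $|\chi(E+i\eta)|\le2\chi(E)$. On $[-2-r^{-2},2+r^{-2}]$ we have $|1-\chi|\le2e^{-r^4/2}$. Also
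$$|P(z)|\le Cr\exp\big(Cr\operatorname{dist}(z,[-2,2])^{1/2}\big).$$
Hence $\phi=P\chi$ satisfies $\int|\phi(E+i\eta)|\,dE\le Cr$, and the region $|E|>3$ contributes at most $e^{-r}$ to this integral.

Always $|\operatorname{tr}P(B)|+|\operatorname{tr}\phi(B)|\le N^{2r}$. By (11), replacing $P$ by $\phi$ changes the left side of (12) by $o(1)$. Likewise $N\int\phi\,d\sigma=o(1)$. Let $s_B$ be the Stieltjes transform of the spectral distribution of $B$. Cauchy's formula on the strip $|\operatorname{Im}z|\le\eta$ now gives
$$\frac1\pi\operatorname{Im}\int\phi(E+i\eta)\,(\mathbb E_fs_B-m)(E+i\eta)\,dE=\frac1N\mathbb E_f\operatorname{tr}\phi(B)-\int\phi\,d\sigma\ge\frac\omega{3N}.$$
So $|\mathbb E_fs_B-m|\ge c\omega/(Nr)$ at some point with $|E|\le3$.

Finally, $H=\sqrt{1-2/N}\,B+\operatorname{diag}H$. The diagonal is centered, independent of $B$, and of norm $N^{-1/2}$. A second-order resolvent expansion gives $|\mathbb E_fs-\mathbb E_fs_B|\le C/(N\eta^3)$, which is negligible. ∎

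*Proof of Theorem 6.* Suppose first that $\theta>\sqrt2$. Since $x\le\ell/2$, Lemma 14 shows that $\mathbb P_f$ satisfies $\mathrm C(\theta,\infty)$. The other claims follow from Lemma 15 and $|s-m|\le\pi\Delta_N/\eta$.

For general $\theta>1$, choose $\gamma>0$ with $2^\gamma<\theta$. We remove the correlations of the sets with $x>\gamma\ell$. Let $h$ be the sum of $\hat f(S)X_S$ over these sets, and let $h_\ell$ be its part of degree $\ell$.

To count the sets with given $\ell$ and $x$, put $v=\ell-x\ge\ell/2$. Choose the vertices, their degrees and a pairing of the half-edges. This gives at most
$$\binom Nv2^v\ell^\ell\le(4e)^\ell N^\ell(\ell/N)^x$$
sets. We have $\ell\le2pr\le N^{1-\epsilon/2}$ and $\hat f(S)\le(2/\sqrt N)^\ell$. Therefore, with $\alpha=\gamma\epsilon/5$,
$$\|h_\ell\|_2^2\le\ell(16e)^\ell N^{-\gamma\epsilon\ell/2}\le N^{-2\alpha\ell}.$$
Only degrees $\ell\ge3$ occur. For $q=N^\alpha$, Bonami's inequality gives $\|h\|_q\le2q^{-3/2}$. Hence
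$$\mathbb E_0(h-1/q)_+\le(q\|h\|_q)^q\le e^{-q}.$$

Let $\tilde f$ be the probability density proportional to
$$f+(1/q-h)_+=(f-h)+1/q+(h-1/q)_+.$$
The normalizing constant lies in $[1,1+2/q]$. For $1\le\ell=|S|\le N^{\alpha/2}$, Lemma 14 gives
$$|\mathbb E_{\tilde f}X_S|\le\Big(\frac{2^\gamma+o(1)}{\sqrt N}\Big)^\ell+e^{-q}\le\Big(\frac\theta{\sqrt N}\Big)^\ell.$$
So $\mathrm C(\theta,N^{\alpha/2})$ holds. Since $\tilde f\ge(1-o(1))f$, the two lower bounds and the bound on $\|H\|$ again follow from Lemma 15. ∎

## Appendix A. Real Entries and the Scale $1/k$

For real entries, the scale in Theorem 3 is exactly what moments up to order $k$ can resolve.

**Theorem 16.** *Let $k=k(N)\ge2$ be an integer. Consider real symmetric random matrices $H$ whose joint moments of total degree at most $k$ agree with those of the GOE.*

*(i) Every such matrix satisfies (2) in the range stated in Theorem 3.*

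*(ii) There is such a matrix with at most $k$ distinct eigenvalues. With probability tending to one, it satisfies $\sup_{|E|\le2}\operatorname{Im}s(E+i\eta)\ge1/(2k\eta)$ for all $\eta>0$.*

*Proof.* (i) Take the GOE as $\mathbb P_0$, and $\rho=1$. Lemma 9 is then trivial for polynomials of degree at most $k$. The rest of the proof of (2) used only the tail bound for the norm and the local law under $\mathbb P_0$. Both hold for the GOE.

(ii) We use the argument behind the degree principle for symmetric polynomials [Tim]. Write $p_j(y)=\sum_iy_i^j$. Given the GOE spectrum $\lambda$, the set of $y\in\mathbb R^N$ with $p_j(y)=p_j(\lambda)$ for all $j\le k$ is compact. Let $y$ be the lexicographically first maximizer of $p_{k+1}$ on this set.

If $y$ had $k+1$ distinct coordinates, the Jacobian of $(p_1,\dots,p_{k+1})$ in those coordinates would be a nonzero multiple of a Vandermonde determinant. We could then increase $p_{k+1}$ while fixing the other power sums. So $y$ has at most $k$ distinct coordinates.

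Put $H=O\operatorname{diag}(y)O^{\mathsf T}$, with $O$ an independent Haar orthogonal matrix. The average over $O$ of a polynomial of degree at most $k$ in $H$ is a polynomial in $p_1(y),\dots,p_k(y)$. Hence the moments agree with those of the GOE. Finally, $p_2(y)/N\to1$ in probability. So, with probability tending to one, at least half of the eigenvalues lie in $[-2,2]$, and one of them has multiplicity at least $N/(2k)$. ∎

For $k=\lceil\log N\rceil$, every correlation of fixed order between distinct entries of this matrix vanishes for large $N$. Nevertheless the local law fails on every scale $N^{-c}$. For real entries, therefore, correlation decay at each fixed order implies no local law on any polynomial scale.
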